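# The complexity of high dimensional binary search, with an application to facility location with disk-shaped demand regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Many location objectives are convex and linear on the cells of a hyperplane arrangement. We study how many evaluations of the value and a subgradient are needed to minimize such a function exactly. For a grid in fixed dimension, with a fixed number of directions and $n$ sorted levels in each, $O(\log n)$ evaluations and $O(n^\delta)$ other operations suffice for every $\delta>0$. This leads to an $O(n\log n)$ expected time algorithm for the unweighted convex ordered median problem with disk-shaped demand regions under any fixed polyhedral norm. For arrangements of $N\ge(3d)^5$ hyperplanes in dimension $d\ge4$, the worst-case number of evaluations is $\Theta(d^2\log N)$, also with randomization. If the hyperplanes are generated adaptively by a black-box procedure making $T$ comparisons, then $\Omega((T/\log T)^d)$ runs of the procedure are necessary for fixed $d$. Hence no black-box method improves the exponent of multidimensional parametric search.

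**Keywords** Single facility location problem · Ordered median · Polyhedral norm · Parametric search · Oracle complexity

## 1 Introduction

Under a polyhedral norm, the cost of placing a facility is usually a convex function that is linear on the cells of a known grid. Berger et al. [4] use this for the minisum problem with $n$ disk-shaped demand regions. They nest one binary search for each grid direction, and under the $\ell_1$-norm they examine $O(\log^{3^d}n)$ cells. That particular sum can also be minimized in linear time for fixed $d$ by the algorithm of Zemel [14], and so can a sum of the $k$ largest distances [13]. The nested search, however, needs only convexity and the grid. This raises the question of how much nesting is really necessary.

The general tool for such problems is multidimensional parametric search, due to Cohen and Megiddo [6] and Norton et al. [12]. If a procedure evaluates the function in $r$ phases of at most $p$ linear comparisons, then $O((r\log(p+1))^d)$ runs suffice for fixed $d$ [6]. For $N$ explicitly given hyperplanes this is $O(\log^dN)$. Kalcsics et al. [9] obtained in this way an $n\log^{\Theta(d)}n$ time algorithm for the rectilinear convex ordered median problem.

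If only evaluations are counted, the standard centerpoint method, see Basu and Oertel [3], needs $O(d^2\log N)$ of them, but it works with all vertices of the arrangement. For unique integer minimizers in a box of side $n$, Jiang [8] needs only $O(d\log(dn))$. Langerman and Steiger [10] treat planar arrangements, Černý et al. [5] give an exact method that walks on the arrangement, and Ashur and Har-Peled [2] study oracle calls and running time for a feasibility version.

We answer the question in three settings.

* On a grid with a fixed number of directions in fixed dimension, nesting is unnecessary: $O(\log n)$ evaluations and sublinear additional time suffice (Theorem 1). For the unweighted convex ordered median problem, this removes the dimension from the exponent of the logarithm (Theorem 2).
* On an arbitrary known arrangement with $N\ge(3d)^5$ and $d\ge4$, the centerpoint bound is optimal up to an absolute constant (Theorem 3). In particular, Jiang's bound fails for unevenly spaced grids (Corollary 1).
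* When the comparisons are generated adaptively in at least $6d$ phases, the exponent $d$ of Cohen and Megiddo is optimal among black-box methods (Theorem 4).

Both lower bounds hold for randomized algorithms. We know of no earlier lower bound of either order. The constants in Theorems 1 and 2 grow rapidly with $d$, and Theorem 2 does not cover the multiplicative weights allowed in [9].

## 2 Problem definition

A *cell* of an arrangement of hyperplanes in $\mathbb R^d$ is the closure of a component of their complement. We are given an arrangement and a box $D$. An unknown convex function $f:\mathbb R^d\to\mathbb R$ is affine on every cell, and we seek an exact minimizer of $f$ over $D$. An *evaluation* at $x$ returns $f(x)$ and a subgradient, that is, an affine function $\ell\le f$ with $\ell(x)=f(x)$. An algorithm must work for any choice of subgradients. Arithmetic operations and comparisons of reals take unit time.

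A *grid* has $m$ directions $a_1,\dots,a_m$ and, for each $k$, a sorted list $B_k$ of at most $n$ *levels*. Its hyperplanes are $a_k^Tx=b$ with $b\in B_k$.

In our application, $\rho$ is a polyhedral norm, and demand region $i$ is the disk with center $x_i$ and radius $R_i\ge0$. Its distance from a facility $c$ is $r_i(c)=(\rho(x_i-c)-R_i)_+$. Let $r_{(1)}(c)\ge\dots\ge r_{(n)}(c)$ be the sorted distances. Given $\lambda_1\ge\dots\ge\lambda_n\ge0$, the *unweighted convex ordered median problem* is to minimize

$$f(c)=\sum_{k=1}^n\lambda_k\,r_{(k)}(c)=\max_{\sigma}\sum_{k=1}^n\lambda_k\,r_{\sigma(k)}(c) \tag{1}$$

over $\mathbb R^d$, where $\sigma$ ranges over all permutations. The problem of [4] has equal radii and all $\lambda_k=1$.

## 3 A two-dimensional case

We first sketch the idea in the plane. A nested search examines about $\log n$ parallel lines and spends about $\log n$ evaluations on each. We prepare many lines at once instead.

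Take $q\approx n^\varepsilon$ evenly spaced lines of one direction, and on each take $q$ evenly spaced crossings with another direction. Each evaluation at a centerpoint discards a constant fraction of these $q^2$ points. After $O(\log n)$ evaluations, the part of each line that could still improve the best solution lies between two consecutive chosen crossings.

After $1/\varepsilon$ repetitions for each direction, that part lies in a single cell. Any of the $q$ lines can then be discarded by two evaluations, so a binary search among them is cheap. In higher dimensions this last search also becomes a centerpoint search, carried out in a space of parallel flats.

## 4 Higher dimensions and polyhedral norms

### 4.1 Notation and definitions

Let $v$ be the least value found so far, and let $L$ be the maximum of the affine minorants collected. Put

$$K=\{x\in D\mid L(x)<v\},$$

with $K=D$ initially. The set $K$ is convex, it only shrinks, and it contains every $x\in D$ with $f(x)<v$. When $K$ is empty, the best point found is optimal.

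**Definition 1** A flat $F$ is *live* if it meets $K$, and *dead* otherwise. For a live flat, let $P_F=\{x\in D\cap F\mid L(x)\le v\}$ be the closure of $K\cap F$. A hyperplane *crosses* $P_F$ if $P_F$ has points strictly on both of its sides. A flat $F$ is *clean* if it is dead or no grid hyperplane crosses $P_F$.

Dead flats stay dead, and clean flats stay clean. We identify the translates of a linear subspace $W$ with the points of $\mathbb R^d/W$. The live translates form a convex set, namely the projection of $K$.

A *centerpoint* of a finite set $A$ in a space of dimension at most $d$ is a point that belongs to $\operatorname{conv}A'$ for every $A'\subseteq A$ with $|A'|>\frac d{d+1}|A|$. It exists by Helly's theorem. Equivalently, every closed halfspace containing it contains at least $|A|/(d+1)$ points of $A$. For fixed $d$, this can be tested in polynomial time.

### 4.2 Observations

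**Observation 1** *A live clean flat can be made dead by two evaluations.*

*Proof* Let $x$ be in the relative interior of $P_F$. A grid hyperplane through $x$ must contain $P_F$. Hence $P_F$ lies in a cell, and $f$ is affine on it. Evaluate at $x$ and obtain $\ell$. On $P_F$, the function $f-\ell$ is affine and nonnegative, and it vanishes at $x$. So $f=\ell$ on $P_F$. Now evaluate at a minimizer of $\ell$ over $P_F$. Afterwards $L\ge\ell\ge v$ throughout this polytope. □

**Observation 2** *If a centerpoint of a finite set $A$ of parallel flats is dead, then at most $\frac d{d+1}|A|$ flats of $A$ are live.*

Indeed, the convex hull of the live flats consists of live flats.

The next observation lets us clean all future centerpoints in advance. Points defined by boundedly many input points play a similar role in constructions of weak nets [1].

**Observation 3** *For a finite set $S$ in a space of dimension at most $d$, there is a set $S^+$ of at most $|S|^{d^2}$ points that contains a centerpoint of every nonempty subset of $S$. For fixed $d$ it is computable in polynomial time.*

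*Proof* Let $S^+$ consist of all points that are the only common point of at most $d$ affine hulls, each spanned by at most $d$ points of $S$. Note that $S\subseteq S^+$.

The centerpoints of $A\subseteq S$ form an intersection of polytopes $\operatorname{conv}A'$. Let $z$ be a vertex of this intersection, and take in each polytope the minimal face containing $z$. The affine hulls of these faces meet only in $z$, since otherwise a short segment through $z$ would lie in all the polytopes. At most $d$ proper ones among these hulls already determine $z$, and each is spanned by at most $d$ points of $S$. Thus $z\in S^+$. □

### 4.3 Simultaneous search algorithm

Fix a small $\varepsilon>0$ and let $q=\lceil n^\varepsilon\rceil$. Narrowing many sorted lists simultaneously is an idea from Frederickson and Johnson [7].

> **Algorithm 1.** Call eliminate$(\mathbb R^d,\{\mathbb R^d\})$ and return the best point evaluated.
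>
> **Procedure** eliminate$(W,S)$, where $S$ is a finite set of translates of $W$.
>
> 1. If $S$ is empty, return. Otherwise compute $S^+$.
> 2. For each direction $a_k$ not orthogonal to $W$, repeat $\lceil1/\varepsilon\rceil$ times:
>    * For each live $F\in S^+$, count the levels of $B_k$ whose hyperplanes cross $P_F$. If there are $\nu>0$ of them, mark every $\lceil\nu/q\rceil$-th one.
>    * Call eliminate$(W\cap a_k^\perp,S')$, where $S'$ consists of all flats $F\cap\{a_k^Tx=b\}$ with $b$ marked for $F$.
> 3. While $S$ contains live flats, choose a centerpoint of them in $S^+$ and make it dead by Observation 1.

**Theorem 1** *Fix $d$, $m$ and $\delta>0$. For a suitable $\varepsilon$, Algorithm 1 minimizes over $D$ any convex function that is affine on the cells of a grid with $m$ directions and at most $n$ sorted levels in each. It is deterministic and uses $O(\log n)$ evaluations and $O(n^\delta)$ other operations.*

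*Proof* We show by induction on $\dim W$ that the procedure makes all flats of $S$ dead. After a recursive call in Step 2, the convex set $K\cap F$ avoids all hyperplanes marked for $F$. It therefore lies in one of the open slabs or halfspaces that they determine, and fewer than $\nu/q$ levels still cross it. After $\lceil1/\varepsilon\rceil$ repetitions none does. Directions orthogonal to $W$ are constant on $F$ and give no crossing hyperplanes.

So all flats of $S^+$ are clean when Step 3 begins. For $W=\{0\}$ this holds without recursion. By Observation 2, Step 3 ends after at most $1+(d+1)\ln|S|$ iterations. The initial call thus ends with $K=\emptyset$.

The recursion has depth at most $d$ and branching at most $m\lceil1/\varepsilon\rceil$, so the number of calls is constant. Since $|S'|\le q|S|^{d^2}$, all sets have size at most $q^c$, where $c$ depends only on $d$. This gives $O(\log n)$ evaluations.

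The remaining work consists of centerpoint computations, rank and selection queries in the lists $B_k$, and computations with polytopes in $\mathbb R^d$ having $O(\log n)$ inequalities. It takes $O((q\log n)^{c'})$ operations, where $c'$ depends only on $d$. Choose $\varepsilon<\delta/c'$. □

The same proof applies when $D$ is any nonempty polytope given by $\log^{O(1)}n$ inequalities.

The grid of the function (1) has quadratically many levels, so we cannot write it down. We clean the flats with respect to a sample of it.

**Theorem 2** *For every fixed polyhedral norm in fixed dimension, the unweighted convex ordered median problem with $n$ disk-shaped demand regions can be solved exactly in $O(n\log n)$ expected time.*

*Proof* Assume $\lambda_1>0$. Every minimizer satisfies $\rho(x_1-c)\le R_1+f(x_1)/\lambda_1$, which provides a box $D$. Write

$$r_i(c)=\max_{h\in H}\ell_{ih}(c),\qquad \ell_{ih}(c)=h^Tc+\beta_{ih},$$

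where $H$ consists of $0$ and the vectors defining the facets of the unit ball. For each $h$, sort the numbers $\beta_{ih}$ once. For $h\ne h'$, the equation $\ell_{ih}=\ell_{i'h'}$ has direction $h-h'$ and level $\beta_{i'h'}-\beta_{ih}$.

Draw a multiset $I$ of $\lceil n^{2/3}\rceil$ independent uniform indices. For each ordered pair $h\ne h'$, the *sampled grid* has the levels with $i\in I$ and arbitrary $i'$. They form $|I|$ implicit sorted lists of length $n$, in whose union a rank or selection query takes $O(|I|\log n)$ time [7]. We run Algorithm 1 on this grid, which has at most $n^2$ levels per direction, with $\delta=1/8$. Apart from the $O(\log n)$ uses of Observation 1, this takes $o(n)$ time. It remains to replace each such use by an $O(n)$ time procedure that makes the clean flat $F$ dead.

Call $i$ *active* if some hyperplane $\ell_{ih}=\ell_{i'h'}$ crosses $P_F$. The active indices form a union of $O(1)$ sets

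$$\{i\mid \beta_{i'h'}-\beta_{ih}\in J\text{ for some }i'\}, \tag{2}$$

where $J$ is the interior of the range of $(h-h')^Tc$ on $P_F$. They are found in $O(n)$ time by merging sorted lists. As $F$ is clean, they avoid $I$. Over all $h,h'$ and all intervals $J$, there are only $O(n^4)$ sets (2). Hence, with probability at least $1/2$, the sample meets all those of size at least $Cn^{1/3}\log n$, for a suitable constant $C$. If we encounter a set of that size avoiding $I$, we restart with a new sample. We may thus assume that $O(n^{1/3}\log n)$ indices are active.

Take $x$ in the relative interior of $P_F$, and sort the values $r_i(x)$. This takes $O(n)$ time: group the indices by a maximizing $h$ and merge the presorted groups. For inactive $i$, no difference $\ell_{ih}-\ell_{i'h'}$ changes sign on $P_F$, and a difference that vanishes at $x$ vanishes on $P_F$. So $r_i$ equals a single piece $\ell_{ih}$ on $P_F$. Moreover, each inequality $r_i\ge r_{i'}$ or $r_i\le r_{i'}$ that holds at $x$ holds on all of $P_F$. Thus $i$ can keep its position in the sorted order.

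Define $\tilde f$ from (1) by replacing each inactive $r_i$ by its piece and allowing only permutations that keep the inactive indices in their positions. Then $\tilde f$ is convex, $\tilde f\le f$ everywhere, and $\tilde f=f$ on $P_F$. It is an affine function plus an ordered median function of the active regions. Its grid has $O(n^{2/3}\log^2n)$ levels, and one evaluation takes $O(n^{1/3}\log^2n)$ time.

Hence, in $o(n)$ time, we can sort this grid and run Algorithm 1 for $\tilde f$ on the polytope $P_F$. The values obtained are values of $f$, and the minorants obtained are minorants of $f$. At termination, their maximum is at least the best value throughout $P_F$. Adding them to $L$ and updating $v$ makes $F$ dead. In total $L$ has $O(\log^2n)$ pieces, so all polytope computations remain polylogarithmic. □

## 5 Lower bounds

Both constructions hide information under successively flatter pieces, as in Nemirovski and Yudin [11]. They use the following fact.

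**Observation 4** *Let $G$ and $g$ be Lipschitz functions on $\mathbb R^d$ with $G(x)\ge\|x\|_\infty-1$. If $G>0$ on a closed set $X$, then $\eta g\le G$ on $X$ for all sufficiently small $\eta>0$.*

Indeed, $g/G$ is bounded for $\|x\|_\infty\ge2$, and by compactness on the rest of $X$. In particular, if $G=\max_{\mu\in I}g_\mu$ and all indices in $I$ are smaller than $\nu$, then for small $\eta$

$$\eta^\nu g\le\eta^{\nu-1}G\le\max_{\mu\in I}\eta^\mu g_\mu\quad\text{on }X. \tag{3}$$

### 5.1 Known arrangements

**Theorem 3** *Let $d\ge4$ and $N\ge(3d)^5$. For every arrangement of at most $N$ hyperplanes, $O(d^2\log N)$ evaluations suffice if other operations are not counted. For some such arrangement, every algorithm that succeeds with probability at least $2/3$ needs $\Omega(d^2\log N)$ evaluations in the worst case. Both constants are absolute.*

*Proof* The upper bound is the centerpoint method. Add the facet hyperplanes of $D$, and let $V$ be the set of vertices in $D$. It contains a minimizer and has at most $(N+2d)^d$ elements. Evaluate repeatedly at a centerpoint of $V\cap K$. By Observation 2, this set is empty after $1+(d+1)\ln|V|$ evaluations, and then $v$ is optimal.

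For the lower bound, we hide the coordinates of the minimizer at $k=\lfloor d/2\rfloor$ different scales. At each scale the algorithm must try the remaining pairs of coordinates one by one, and every trial requires a fresh binary search of length $b=\lceil\frac1{10}\log_2N\rceil$.

*The functions.* Let $D=[-1,1]^d$, and denote the first $2k$ coordinates by $(p_j,q_j)$, $1\le j\le k$. For binary words $u$, define intervals by $J_\emptyset=[0,1]$, with $J_{u0}$ and $J_{u1}$ the left and right thirds of $J_u$. Let $\theta_u$ be the midpoint of $J_u$. Put

$$C=3^{b+2}k,\qquad\sigma_t=C^{-(b+2)t},\qquad\tau_{t,i}=C^i\sigma_{t+1}.$$

We form a list of convex functions. It starts with

$$g_0=\max\Big\{0,\ \|x\|_\infty-1,\ \sum_{t=1}^k\sigma_t-\sum_{j=1}^kp_j\Big\},$$

where $|x_d|$ is included in the maximum if $d$ is odd. Then, for *stages* $t=1,\dots,k$, we append the following three groups in turn, each over all $j$. The first group is ordered by increasing $|u|$.

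$$\begin{aligned}
g_{t,j,u}&=|q_j-\theta_up_j|-\tfrac12\,3^{-|u|}p_j-\tau_{t,|u|}, &&1\le|u|\le b,\\
e_{t,j}&=p_j-\tau_{t,b+1},\\
z_{t,j,w}&=\max\{|p_j-\sigma_t|,\ |q_j-\theta_w\sigma_t|\}, &&|w|=b.
\end{aligned}$$

The function in position $\nu=0,1,\dots$ receives the weight $\eta^\nu$, with $\eta$ chosen below. The weighted list has at most $8k^22^b+2d+4\le3d^22^b$ affine pieces. The arrangement consists of the hyperplanes on which two distinct pieces agree. It has at most $5d^44^b\le20d^4N^{1/5}\le N$ members.

Choose a permutation $\pi$ of $\{1,\dots,k\}$ and words $w_{t,j}$ of length $b$, uniformly and independently. Let $U_t=\{\pi(t),\dots,\pi(k)\}$. The following functions are *present*:

* $g_0$, and $g_{t,j,u}$ whenever $j\in U_t$ and $u$ is a prefix of $w_{t,j}$;
* $e_{t,j}$ for $j\in U_t\setminus\{\pi(t)\}$;
* $z_{t,j,w_{t,j}}$ for $j=\pi(t)$.

Let $f$ be the maximum of the weighted present functions. It is convex, nonnegative and affine on the cells. An evaluation returns a maximal affine piece, chosen by a fixed rule, of the first present function attaining the maximum.

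We need two estimates. Since $J_u\subseteq[0,1]$,

$$g_{t,j,u}\le|p_j|+|q_j|-\tau_{t,|u|}. \tag{4}$$

Next, let $u0$ and $u1$ have length $i$, so that $\theta_{u1}-\theta_{u0}=2\cdot3^{-i}$. If $g_{t,j,u0}\le0$ and $g_{t,j,u1}\le0$, then $2\cdot3^{-i}|p_j|\le3^{-i}p_j+2\tau_{t,i}$ and $|q_j|\le|p_j|+\tau_{t,i}$. Hence

$$g_{t,j,u0}\le0,\ \ g_{t,j,u1}\le0\quad\Longrightarrow\quad|p_j|+|q_j|<\tau_{t,i+1}. \tag{5}$$

Let $x^*$ be the point where all present $z$-functions vanish, with $x_d^*=0$ if $d$ is odd. For $j=\pi(t)$, the present $g_{t,j,u}$ are negative at $x^*$ because $q_j^*/p_j^*\in J_u$. For the other $j\in U_t$, we have $|p_j^*|+|q_j^*|\le2\sigma_{t+1}<\tau_{t,1}$, so $g_{t,j,u}$ and $e_{t,j}$ are negative too. Also $g_0(x^*)=0$. Thus $x^*$ is the unique minimizer, and $f(x^*)=0$.

*Revealing the random data.* We answer evaluations while revealing the data stage by stage. In stage $t$, a *probe* of $j\in U_t$ reveals the next bit of $w_{t,j}$. If all $b$ bits are known, it reveals instead whether $\pi(t)=j$, and we call it a *final* probe. As soon as $\pi(t)$ is determined, all words of stage $t$ are revealed and the stage ends.

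A function of the list is *possible* if the revealed data allow it to be present, and *certain* if they imply this. A function is *pending* if it belongs to the next probe of some $j\in U_t$, in the following sense. If the known prefix $u$ of $w_{t,j}$ is shorter than $b$, then $g_{t,j,u0}$ and $g_{t,j,u1}$ are pending. If the next probe of $j$ is final, then $e_{t,j}$ is pending. In either case the probe makes a given pending function certain with conditional probability at least $1/2$.

While some stage $t$ is unfinished, we claim the following.

(a) At every point, some certain or pending function preceding the $z$-functions of stage $t$ is positive.

(b) After weighting, every other possible function is everywhere at most the maximum of the certain and pending functions preceding it.

Suppose (a) fails at some point. For each $j\in U_t$, either (5) applies to a pending pair, or $e_{t,j}$ is pending or certain. So $p_j\le\tau_{t,b+1}$. The earlier $z$-functions give $p_{\pi(s)}=\sigma_s$ for $s<t$. Since $k\tau_{t,b+1}<\sigma_t$, we get $g_0>0$, a contradiction.

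For (b), let $g$ be possible but neither certain nor pending. If $g$ is a $z$-function of stage $t$ or belongs to a later stage, apply (a) and (3) with $X=\mathbb R^d$. Otherwise $g$ is $e_{t,j}$ or some $g_{t,j,u'}$, and it follows a pending pair of the same $j$. By (4) and (5), one member of that pair is positive at each point of $X=\{g\ge0\}$, so (3) applies there. Outside $X$ we have $g<0\le g_0$. There are finitely many cases, so a single $\eta$, independent of the random data, works for all of them.

To evaluate at $x$, take the first possible function with the largest weighted value at $x$. By (b), it is certain or pending. If it is certain, it gives the correct answer. If it is pending, make its probe and repeat. Each probe ends this loop with conditional probability at least $1/2$. So an evaluation costs at most two probes in expectation.

*Counting probes.* Suppose an algorithm makes at most $Q$ evaluations. Add one evaluation at its output. If the output is $x^*$, the value returned is $0$, so by (a) all stages have ended.

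If stages remain, continue probing in any way until they end, and let $Z$ be the total number of final probes. A stage with $|U_t|=\nu$ has $\min\{Y,\nu-1\}$ final probes, where $Y$ is uniform on $\{1,\dots,\nu\}$ whatever the order of probing. Thus, for $A=\binom k2$, we have $Z\le A$ and $\mathbb EZ\ge A/2$. It follows that $\Pr[Z\ge A/10]\ge4/9$.

Each final probe is preceded by $b$ probes of its own word. With probability at least $2/3+4/9-1=1/9$, the $Q+1$ evaluations therefore cause at least $bA/10$ probes. Hence $2(Q+1)\ge bA/90$, that is,

$$Q\ge\frac{b\,k(k-1)}{360}-1. \tag{6}$$

This proves the theorem. □

Inequality (6) holds for every $b\ge1$, and each coordinate of $x^*$ has at most $k2^b$ possible values. Taking $b=\lceil\frac12\log_2n\rceil$ gives the following.

**Corollary 1** *Let $d\ge4$ and $n\ge d^2$. Suppose a convex function is known to have a unique minimizer, which lies in a given product of $d$ sets of at most $n$ reals. The worst-case number of evaluations needed to find it is $\Theta(d^2\log n)$, also with randomization.*

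### 5.2 Adaptively generated hyperplanes

An *$(r,p)$-evaluator* of a convex function $f$ is a tree of depth at most $r$. Each inner node, or *phase*, lists at most $p$ affine functions and has a child for each pattern of outcomes $\ge0$ or $<0$. Each leaf carries an affine minorant of $f$ that equals $f$ at all points reaching the leaf. Put $\beta=\lfloor\log_2(p+1)\rfloor$ and $T=r\beta$. For $p=1$, the parameter $T$ bounds the number of comparisons.

A *black-box method* learns about the evaluator only through *runs*. A run starts at the root, displays the label of each node it visits, and moves to whichever child the method chooses. Runs may be suspended and interleaved. This covers both evaluation at a point and the simulation at an unknown optimum used in parametric search, which needs $O(T^d)$ runs for fixed $d$ [6].

**Theorem 4** *Let $r\ge6d$ and $p\ge1$. Every black-box method that minimizes all convex functions with $(r,p)$-evaluators over $[-1,1]^d$, with success probability at least $2/3$, needs at least*

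$$\left\lfloor\frac{T}{8d^2\log_2T}\right\rfloor^d-1$$

*runs in the worst case.*

*Proof* Let $k$ be the integer part in the statement. We may assume $k\ge2$. Put $M=k^d-1$, $s=\lceil\log_2(4dk^d)\rceil$ and $B=2^s$. Then $s\le4d\log_2k$, so $dks\le T/2$.

*The functions.* Write each stage $t=1,\dots,M$ with $d$ digits in base $k$. Let $j(t)$ be the position, counted from the left, of its last nonzero digit. Choose $\alpha_1,\dots,\alpha_M$ independently and uniformly from $\{B/4,\dots,3B/4-1\}$.

Every coordinate has a current interval, initially $[0,1]$. Stage $t$ divides the current interval of coordinate $j(t)$ into $B$ equal parts, numbered from $0$, and replaces it by part $\alpha_t$. Call this part $I_t$, and let $I_t'$ be its middle half. All later intervals of that coordinate lie in $I_t'$. Define

$$g_0=(\|x\|_\infty-1)_+,\qquad g_t=\operatorname{dist}(x_{j(t)},I_t'),\qquad f_u=\max_{0\le t\le u}\eta^tg_t,$$

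and let $f=f_M$. Its minimum is $0$, and every minimizer has $x_{j(M)}\in I_M'$. By (3) with $G=\max\{g_0,g_t\}$, one small $\eta$ ensures, for all choices of the $\alpha_t$, that

$$x_{j(t)}\notin\operatorname{int}I_t\quad\Longrightarrow\quad f(x)=f_t(x). \tag{7}$$

In this case we say that $x$ *fails* stage $t$.

*The evaluator.* Start with $u=0$. For $j=1,\dots,d$, make one *reading* as follows. At this moment $u$ is a multiple of $k^{d-j+1}$. The next $k-1$ stages of coordinate $j$ are $t_i=u+ik^{d-j}$, $1\le i<k$. Divide the interval of coordinate $j$ that is current after stage $u$ into $B^{k-1}$ equal parts, and extend the two outer parts to infinity. Search for the part containing $x_j$. Its number is a word of $k-1$ digits in base $B$. Let $i$ be the length of its longest common prefix with $(\alpha_{t_1},\dots,\alpha_{t_{k-1}})$, and increase $u$ by $ik^{d-j}$.

The comparisons of a reading depend only on $\alpha_1,\dots,\alpha_u$, for the value of $u$ at its start. The update of $u$ is built into the tree and displays no label.

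After reading $j$, either $u+k^{d-j}=k^d$ or $x$ fails stage $u+k^{d-j}$. Indeed, if $i<k-1$ then $x$ fails stage $t_{i+1}$, and if $i=k-1$ the assertion is inherited from $j-1$. It holds trivially for $j=0$. By (7), after the last reading $f(x)=f_{u'}(x)$, where $u'=\min\{u+1,M\}$.

The *closing part* of the evaluator computes $f_{u'}(x)$. This function has the form $\max_j\varphi_j(x_j)$, where each $\varphi_j$ is convex with at most $2M+3\le B$ affine pieces. We search for the piece of each $\varphi_j$ and find the largest with $d-1$ comparisons. All these labels depend only on $\alpha_1,\dots,\alpha_{u'}$.

A search among $2^y$ intervals takes $\lceil y/\beta\rceil$ phases. In each phase the subinterval is selected by the number of nonnegative outcomes, which defines the tree for inconsistent patterns as well. The depth is at most $dks/\beta+3d\le r$.

*The bound.* Consider a method making fewer than $M$ runs. At any moment, let $\nu$ be the number of runs that have entered the closing part. Consider a modified experiment in which every reading treats the digits for stages $t>\nu$ as mismatches. There, every run has $u\le\nu$, and a run increases $\nu$ when it enters the closing part. So everything displayed depends only on $\alpha_1,\dots,\alpha_\nu$ and the random choices of the method. The remaining $\alpha_t$ stay independent and uniform.

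The true and modified experiments can first differ only at a reading whose digit for its first stage $t_i>\nu$ equals $\alpha_{t_i}$. In the modified experiment this has probability at most $2/B$ for each reading, and there are at most $dM$ readings. That experiment ends with $\nu<M$. The intervals $I_M'$ for different values of $\alpha_M$ are disjoint, so its output is a minimizer with probability at most $2/B$. The true success probability is therefore at most $2(dM+1)/B\le1/2$. □

Theorem 4 concerns black-box access only. It makes no claim about methods that analyze an explicit program for the evaluator. Within this model, choosing $(r,p)=(T,1)$, $(6d,n)$ and $(d^3,1)$ gives the following.

**Corollary 2** *For fixed $d$, black-box minimization needs $\Omega((T/\log T)^d)$ runs of an evaluator with $T$ sequential comparisons, and $\Omega((\log n/\log\log n)^d)$ runs of an evaluator with $6d$ phases of $n$ comparisons. For growing $d$, it needs $d^{\Omega(d)}$ runs of an evaluator with $d^3$ comparisons.*
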